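\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PX}{\mathrm{P}_X}
\newcommand{\NX}{\mathcal{N}_X}

\title{\bf The Proximal-Perturbed Lagrangian Method:\\ A Short Proof of Stationarity\\ and a Counterexample to Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Kim (arXiv:2305.05009) states that the proximal-perturbed Lagrangian method has limit points and that they are all KKT points. This theorem is false, so it cannot be proved at full strength. We give one strongly convex quadratic program in two variables on which the method converges to an infeasible point for every admissible choice of parameters. The other assertions of the theorem, existence and stationarity of limit points, are true. We prove them from a single descent inequality, under a weaker step-size condition, and we give conditions under which the constraint violation is small.
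\end{abstract}

\section{Introduction}\label{sec:intro}

We study a first-order method for the problem
\begin{equation}\label{eq:op}
\min_{x\in X}\ f(x)\quad\text{s.\,t.}\quad c(x)=0,
\end{equation}
in which $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are of class $C^1$ and the set $X\subseteq\R^n$ is nonempty, closed and convex. Our hypotheses are those of Kim \cite{kim}:
\begin{enumerate}[label=A\arabic*.,itemsep=0pt]
\item $\nabla f$ has Lipschitz constant $L_{\nabla f}$ on $X$.
\item $\nabla c$ has Lipschitz constant $L_{\nabla c}$ on $X$.
\item $c$ has Lipschitz constant $L_c$ on $X$.
\item Either $X$ is compact, or $f$ is coercive and bounded below on $X$.
\end{enumerate}
A pair $(x,\lambda)\in X\times\R^m$ is a Karush--Kuhn--Tucker (KKT) point if it is both \emph{stationary} and \emph{feasible}, that is,
\begin{equation}\label{eq:kkt}
0\in\nabla f(x)+\nabla c(x)\lambda+\NX(x)\qquad\text{and}\qquad c(x)=0.
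\end{equation}

In augmented Lagrangian methods for \eqref{eq:op}, the multipliers are often kept bounded by making their increments summable. Sahin et al.\ \cite{sahin} do this in a double-loop method, and Alacaoglu and Wright \cite[Section 4.1]{aw} in a single-loop one. Both obtain feasibility from a growing penalty parameter together with a regularity condition on the constraints.

Kim \cite{kim} proposed a method, recalled below as Algorithm~\ref{alg}, with summable increments and a \emph{fixed} penalty parameter. Its convergence theorem is the following statement.

\begin{quote}
\textbf{Claim} (\cite[Theorem 2]{kim}). If A1--A4 hold and \eqref{eq:op} has a KKT point, then the iterates of Algorithm~\ref{alg} have a limit point, and $(\bar x,\bar\lambda)$ satisfies \eqref{eq:kkt} for every limit point $(\bar x,\bar z,\bar\lambda,\bar\mu)$.
\end{quote}

The stationarity proof in \cite{kim} follows a Lagrangian in four variables through five lemmas and an auxiliary theorem. The feasibility proof rests on an inequality for which \cite[Remark 1]{kim} offers only an informal argument. The companion paper \cite{kim2}, on linear constraints, follows the same plan and uses the same inequality. The later paper \cite{kchb} treats a different algorithm, whose dual step sizes are not summable. We know of no earlier counterexample to the Claim and of no shorter treatment of its valid part.

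\medskip
\noindent\textbf{Our Contributions.}
We do not prove the Claim at full strength, because it is false. We settle each of its assertions.
\begin{itemize}[itemsep=0pt]
\item \emph{Limit points exist and are stationary} (Theorem~\ref{thm:main}). The auxiliary multiplier $\mu_k$ converges whatever the primal iterates do. We take this limit first and use it to define one fixed merit function of $x$ alone. The estimates of dual increments and of the Lagrangian's change under dual updates in \cite[Lemmas 3 and 4]{kim} are then unnecessary, as is the convergence of Lagrangian values in \cite[Theorem 1]{kim}. The range of permitted step sizes is at least doubled.
\item \emph{Limit points need not be feasible} (Theorem~\ref{thm:counter}). Our counterexample is strongly convex and has linear constraints with independent gradients. The same problem and the same starting point work for all admissible parameters.
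\end{itemize}
Corollary~\ref{cor} gives the feasibility statements that we can prove under extra hypotheses.

The tools are classical. The merit function is Powell's shifted penalty \cite{powell}, and the descent argument is the usual one for gradient methods with errors; see \cite{bt,lt}. The counterexample uses the discrete Wronskian of a linear recurrence. No result of \cite{kim} is assumed.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:form} relates Kim's Lagrangian to the shifted penalty, and Section~\ref{sec:alg} recalls the algorithm. The positive results are in Section~\ref{sec:conv}. The counterexamples are in Section~\ref{sec:ex}, whose proofs do not depend on Section~\ref{sec:conv}.

\medskip
\noindent\textbf{Notation.}
Vectors carry the Euclidean norm and matrices the induced norm. The columns of $\nabla c(x)\in\R^{n\times m}$ are the constraint gradients. We write $\PX$ for the projection onto $X$ and $\NX(x)=\{v\in\R^n:\langle v,y-x\rangle\le0\ \ \forall y\in X\}$ for the normal cone. For $x\in X$ they are related by
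\begin{equation}\label{eq:proj}
x=\PX[w]\iff w-x\in\NX(x).
\end{equation}
In both cases of A4, $\underline f:=\inf_X f$ is finite and the sets $\{x\in X:f(x)\le t\}$ are bounded.

\section{Shifted Penalty Formulation}\label{sec:form}

For $\alpha,\beta>0$, the proximal-perturbed Lagrangian of \cite{kim} is
\[
\mathcal L_\beta(x,z,\lambda,\mu)=f(x)+\langle\lambda,c(x)-z\rangle+\langle\mu,z\rangle+\frac\alpha2\|z\|^2-\frac\beta2\|\lambda-\mu\|^2 .
\]
Put $\rho=\alpha/(1+\alpha\beta)$. From its first iteration on, the method maintains $\lambda=\mu+\rho c(x)$ and $z=\rho c(x)/\alpha$. At such points $\mathcal L_\beta$ equals the ordinary augmented Lagrangian $f(x)+\langle\mu,c(x)\rangle+\frac\rho2\|c(x)\|^2$, as computed in the proof of \cite[Theorem 1]{kim}. Adding $\|\mu\|^2/(2\rho)$ gives the shifted penalty function
\begin{equation}\label{eq:F}
F_\mu(x):=f(x)+\frac1{2\rho}\|\mu+\rho c(x)\|^2\ \ge\ f(x).
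\end{equation}
This completion of the square also appears in the proof of \cite[Theorem 1(b)]{kim2}. The constraints are therefore penalized with weight $\rho$, and $\rho<1/\beta$ however large $\alpha$ is.

\section{Algorithm}\label{sec:alg}

With $\nabla_x\mathcal L_\beta$ written out, the method reads as follows.

\begin{algorithm}[H]
\caption{The method of \cite{kim}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha,\beta,\eta>0$, $\rho=\alpha/(1+\alpha\beta)$, $r\in(0,1)$, $\delta_0\in(0,1]$, and $(x_0,z_0,\lambda_0,\mu_0)$.
\FOR{$k=0,1,2,\ldots$}
\STATE $x_{k+1}=\PX[x_k-\eta^{-1}g_k]$, where $g_k=\nabla f(x_k)+\nabla c(x_k)\lambda_k$.
\STATE $\mu_{k+1}=\mu_k+\delta_k(\lambda_k-\mu_k)/(1+\|\lambda_k-\mu_k\|^2)$, where $\delta_k=r^k\delta_0$.
\STATE $\lambda_{k+1}=\mu_{k+1}+\rho c(x_{k+1})$.
\STATE $z_{k+1}=(\lambda_{k+1}-\mu_{k+1})/\alpha$.
\ENDFOR
\end{algorithmic}
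\end{algorithm}

We call the parameters \emph{admissible} if they meet the requirements of \cite{kim}: $\alpha$ is large, $\beta<1$, and
\begin{equation}\label{eq:kimstep}
\eta>L_p+2\rho L_c^2 .
\end{equation}
Here $L_p$ is a common Lipschitz constant on $X$ of the maps $x\mapsto\nabla f(x)+\nabla c(x)\lambda_k$, $k\ge0$, which is how it is used in \cite[Lemma 4]{kim}. Remark~\ref{rem:Lp} shows how to choose such a constant before the run. Our convergence theorem needs only the weaker condition
\begin{equation}\label{eq:step}
\sigma:=\eta-\tfrac12\left(L_p+\rho L_c^2\right)>0 .
\end{equation}

The increment bound behind \cite[Lemma 1]{kim} shows that $\mu_k$ converges. This requires no condition on $f$, $c$ or $\eta$.

\begin{lemma}\label{lem:mu}
Let $D:=\delta_0/(2(1-r))$. The sequence $\{\mu_k\}$ has a limit $\bar\mu$, and $\|\bar\mu-\mu_k\|\le Dr^k$ for all $k\ge0$.
\end{lemma}

\begin{proof}
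Since $t/(1+t^2)\le1/2$, we have $\|\mu_{j+1}-\mu_j\|\le\delta_0r^j/2$. Sum over $j\ge k$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

We use the descent lemma \cite[Proposition A.24]{bertsekas}: if $\nabla h$ is $L$-Lipschitz on the convex set $X$, then $h(y)-h(x)\le\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2$ for $x,y\in X$. The next theorem contains every assertion of the Claim except $c(\bar x)=0$. It does not assume that a KKT point exists.

\begin{theorem}\label{thm:main}
Under A1--A4 and \eqref{eq:step}, the iterates of Algorithm~\ref{alg} are bounded, and every limit point $(\bar x,\bar z,\bar\lambda,\bar\mu)$ satisfies
\begin{equation}\label{eq:limit}
0\in\nabla f(\bar x)+\nabla c(\bar x)\bar\lambda+\NX(\bar x),\qquad \rho c(\bar x)=\bar\lambda-\bar\mu=\alpha\bar z .
\end{equation}
\end{theorem}

\begin{proof}
Let $F:=F_{\bar\mu}$, with $\bar\mu$ from Lemma~\ref{lem:mu}. Fix $k\ge1$ and put $d_k=x_{k+1}-x_k$ and $\Delta_k=c(x_{k+1})-c(x_k)$. Since $x_k\in X$, A3 gives $\|\Delta_k\|\le L_c\|d_k\|$, and \eqref{eq:proj} gives $\langle g_k,d_k\rangle\le-\eta\|d_k\|^2$. Also $\bar\mu+\rho c(x_k)=\lambda_k+(\bar\mu-\mu_k)$. Expanding the square in \eqref{eq:F} and applying the descent lemma to $f+\langle\lambda_k,c\rangle$, we obtain
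\begin{align*}
F(x_{k+1})-F(x_k)
&=f(x_{k+1})-f(x_k)+\langle\lambda_k,\Delta_k\rangle+\frac\rho2\|\Delta_k\|^2+\langle\bar\mu-\mu_k,\Delta_k\rangle\\
&\le\langle g_k,d_k\rangle+\frac{L_p+\rho L_c^2}2\|d_k\|^2+L_cDr^k\|d_k\|\\
&\le-\sigma\|d_k\|^2+L_cDr^k\|d_k\|
\ \le\ -\frac\sigma2\|d_k\|^2+\frac{L_c^2D^2}{2\sigma}r^{2k}.
\end{align*}
With $E:=L_c^2D^2/(2(1-r^2))$, summation gives
\begin{equation}\label{eq:sum}
F(x_K)+\frac\sigma2\sum_{k=1}^{K-1}\|d_k\|^2\le F(x_1)+\frac E\sigma\qquad(K\ge1).
\end{equation}
Because $F\ge f$, A4 now shows that $\{x_k\}$ is bounded and that $d_k\to0$. The relations $\rho c(x_k)=\lambda_k-\mu_k=\alpha z_k$ then bound $\{\lambda_k\}$ and $\{z_k\}$, and in the limit they give the second part of \eqref{eq:limit}. Finally, pass to the limit along a convergent subsequence in $x_k+d_k=\PX[x_k-\eta^{-1}g_k]$. This yields $\bar x=\PX[\bar x-\eta^{-1}(\nabla f(\bar x)+\nabla c(\bar x)\bar\lambda)]$, which by \eqref{eq:proj} is the first part.
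\end{proof}

In the rest of this section, $M:=\|\mu_0\|+D$, so that $\|\bar\mu\|\le M$.

\begin{remark}\label{rem:Lp}
For nonlinear $c$, conditions \eqref{eq:kimstep} and \eqref{eq:step} look circular: $L_p$ depends on the $\lambda_k$, which depend on $\eta$. This point is not addressed in \cite{kim}, but \eqref{eq:sum} resolves it. For every $\eta\ge1$, the point $x_1$ lies in the compact set $B=\{x\in X:\|x-\PX[x_0]\|\le\|g_0\|\}$. Define, independently of $\eta$,
\[
H=E+\max_{x\in B}\Big\{f(x)+\frac{(M+\rho\|c(x)\|)^2}{2\rho}\Big\},\qquad
\Lambda=\max\Big\{\|\lambda_0\|,\ D+\sqrt{2\rho(H-\underline f)}\Big\}.
\]
Take $L_p=L_{\nabla f}+L_{\nabla c}\Lambda$ and any $\eta$ for which $\sigma\ge1$. Let $K\ge1$ and suppose that $\|\lambda_k\|\le\Lambda$ for all $k<K$. Then $L_p$ is valid for these $k$, so \eqref{eq:sum} holds for this $K$ and gives $F(x_K)\le H$. Hence $\|\lambda_K\|\le D+\|\bar\mu+\rho c(x_K)\|\le\Lambda$. By induction, $L_p$ is valid for all $k$.
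\end{remark}

We turn to feasibility. Part (a) below recovers the conclusion of the Claim when the inequality of \cite[Remark 1]{kim} is added as a hypothesis. Parts (b) and (c) adapt standard estimates for quadratic penalties; the regularity condition in (c) is the one used in \cite{aw,sahin}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $(\bar x,\bar z,\bar\lambda,\bar\mu)$ be a limit point.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\|z_{k+1}\|\le\alpha\|z_{k+1}-z_k\|$ for all large $k$, then $(\bar x,\bar\lambda)$ is a KKT point.
\item If $x_0\in X$, $c(x_0)=0$, $\lambda_0=\mu_0$, and \eqref{eq:kimstep} holds, then
\[
\|c(\bar x)\|\le\sqrt{\frac{2(f(x_0)-\underline f)}{\rho}}+\frac1\rho\Big(2M+\frac D{\sqrt{1-r^2}}\Big).
\]
\item If $\operatorname{dist}(-\nabla c(\bar x)c(\bar x),\NX(\bar x))\ge\nu\|c(\bar x)\|$ with $\nu>0$, then
\[
\|c(\bar x)\|\le\frac{\|\nabla f(\bar x)\|+M\|\nabla c(\bar x)\|}{\nu\rho}.
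\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Since $z_k=\rho c(x_k)/\alpha$ for $k\ge1$, the hypothesis gives $\|c(x_{k+1})\|\le\alpha L_c\|d_k\|\to0$.

(b) Here $x_0\in X$ and $\lambda_0=\mu_0+\rho c(x_0)$, so the descent inequality also holds for $k=0$. Thus $F(\bar x)\le F(x_0)+E/\sigma$. Condition \eqref{eq:kimstep} implies $\sigma>\rho L_c^2$, so multiplying by $2\rho$ gives
\[
\|\bar\lambda\|^2\le2\rho(f(x_0)-\underline f)+M^2+\frac{D^2}{1-r^2}.
\]
Take square roots and use $\rho\|c(\bar x)\|\le\|\bar\lambda\|+M$.

(c) By \eqref{eq:limit}, the cone $\NX(\bar x)$ contains $-\nabla c(\bar x)c(\bar x)-\rho^{-1}(\nabla f(\bar x)+\nabla c(\bar x)\bar\mu)$. The distance in the hypothesis is therefore at most $\rho^{-1}\|\nabla f(\bar x)+\nabla c(\bar x)\bar\mu\|$.
\end{proof}

By (b), from a feasible start the limit points meet any prescribed positive feasibility tolerance once $\rho$ is large enough, with no constraint qualification. Since $1/\rho=1/\alpha+\beta$, a large $\rho$ requires a small $\beta$ as well as a large $\alpha$.

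\section{Counterexamples}\label{sec:ex}

Both problems in this section satisfy all the hypotheses of the Claim. In each, the constraint gradients are linearly independent at the solution, which is interior to $X$.

\begin{example}[Strongly convex quadratic program]\label{ex:qp}
For $a\in\R^2$ and $X=\R^2$, consider
\[
\min_{x\in\R^2}\ \tfrac12\|x-a\|^2\quad\text{s.\,t.}\quad c(x):=x=0 .
\]
\end{example}

Assumptions A1--A4 hold, and the only KKT point is $(x,\lambda)=(0,a)$. The smallest valid constants are $L_p=L_c=1$, so admissible parameters have $\eta>1+2\rho$.

\begin{remark}\label{rem:far}
Lemma~\ref{lem:mu} already refutes the Claim. If a limit point had $(\bar x,\bar\lambda)=(0,a)$, the $\lambda$-update would force $\bar\mu=a$, and hence $\|a-\mu_0\|\le D$. So no limit point is a KKT point when $\|a-\mu_0\|>D$. The argument is unchanged when $X$ is the closed unit ball. In that form it also contradicts \cite[Theorem 2]{kim2}, with the indicator of the ball as the nonsmooth term.
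\end{remark}

One might hope to avoid this obstruction by taking $r$ closer to $1$, as \cite[Remark 2]{kim} advises, since that makes $D$ large. The next theorem shows that no admissible choice succeeds.

\begin{theorem}\label{thm:counter}
Apply Algorithm~\ref{alg} to Example~\ref{ex:qp} with any $\alpha,\beta>0$, $r\in(0,1)$, $\delta_0\in(0,1]$ and $\eta>1+\rho$. Suppose that $\lambda_0=\mu_0$ and that $x_0$ and $\mu_0-a$ are linearly independent. Then $x_k$ converges to an infeasible point. In particular, the Claim fails for all admissible parameters when
\[
a=(1,0),\qquad x_0=(0,1),\qquad z_0=\lambda_0=\mu_0=0 .
\]
\end{theorem}

\begin{proof}
Put $y_k=\mu_k-a$ and $q=1-(1+\rho)/\eta\in(0,1)$. The first iteration gives $x_1=(1-1/\eta)x_0-y_0/\eta$ and $y_1=y_0$, so $x_1$ and $y_1$ are linearly independent. For $k\ge1$ the algorithm becomes
\begin{equation}\label{eq:rec}
x_{k+1}=qx_k-\frac{y_k}\eta,\qquad y_{k+1}=y_k+s_kx_k,\qquad s_k:=\frac{\rho\delta_k}{1+\rho^2\|x_k\|^2}\in(0,\rho\delta_k].
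\end{equation}
By Lemma~\ref{lem:mu}, $y_k\to\bar y:=\bar\mu-a$. Since $0<q<1$, it follows that
\begin{equation}\label{eq:xlim}
x_k\to-\frac{\bar y}{\eta(1-q)}=\frac{a-\bar\mu}{1+\rho}.
\end{equation}
It remains to show that $\bar y\ne0$.

From \eqref{eq:rec} we get $\det(x_{k+1},y_{k+1})=(q+s_k/\eta)\det(x_k,y_k)$. The factor is positive, so $x_k$ and $y_k$ are linearly independent for every $k$. Choose $K\ge1$ with $\theta:=\sum_{j\ge K}\delta_j<1$. By independence, there is $p\in\R^2$ with $\langle p,x_K\rangle=0$ and $\langle p,y_K\rangle=1$. Set
\[
V:=\sup_{k\ge K}|\langle p,y_k\rangle|\in[1,\infty).
\]
Because $q/(1+\rho)+1/\eta=1/(1+\rho)$, induction on the first relation in \eqref{eq:rec} gives $|\langle p,x_k\rangle|\le V/(1+\rho)$ for all $k\ge K$. If $\bar y$ were $0$, the second relation would give
\[
|\langle p,y_k\rangle|=\Big|\sum_{j\ge k}s_j\langle p,x_j\rangle\Big|\le\frac{\rho}{1+\rho}\,\theta V\le\theta V\qquad(k\ge K).
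\]
Then $V\le\theta V$, which is impossible.
\end{proof}

\begin{remark}
Theorem~\ref{thm:counter} locates the error in \cite{kim}. In this example $z_k=\rho x_k/\alpha$ has a nonzero limit. The inequality $\|z_{k+1}\|\le\alpha\|z_{k+1}-z_k\|$ of \cite[Remark 1]{kim} therefore fails for all large $k$, whatever the value of $\alpha$.

The theorem gives no lower bound on the violation, so it is compatible with the small residuals reported in \cite{kim}. The violation can also be large. Take the parameters of the first experiment there: $\alpha=2000$, $\beta=1/2$, $\eta=500$, $\delta_0=1$, $r=0.999$ and $\lambda_0=\mu_0=0$. Then $D=500$ and $\rho<2$. For $\|a\|=800$, \eqref{eq:xlim} gives $\|c(\bar x)\|>100$.
\end{remark}

Our second example shows that changing the sequence $\{\delta_k\}$ or increasing $\rho$ cannot restore the Claim under its original hypotheses. It is an instance of the familiar attraction of penalty methods to local minimizers of the constraint violation; see \cite{bm}.

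\begin{example}[Nonconvex constraint]\label{ex:trap}
Consider
\[
\min_{-1\le x\le3}\ x\quad\text{s.\,t.}\quad c(x):=4-x^2=0 .
\]
\end{example}

Assumptions A1--A4 hold, and $(2,1/4)$ is a KKT point. Start from any $x_0\in[-1,0]$ with $\lambda_0=\mu_0=0$. We show by induction that $x_k\in[-1,0]$ and $\lambda_k\ge\mu_k\ge0$ for all $k$. If this holds at step $k$, then $g_k=1-2x_k\lambda_k\ge1$, so $x_{k+1}\in[-1,x_k]$. Moreover $\mu_{k+1}\ge\mu_k$, and $\lambda_{k+1}-\mu_{k+1}=\rho c(x_{k+1})>0$. This completes the induction. Hence $c(x_k)\ge3$ for every $k$. The argument uses only $\delta_k\ge0$, $\rho>0$ and $\eta>0$, and it remains valid if all three vary with $k$.

\section{Conclusions}

Once the limit $\bar\mu$ is taken, Algorithm~\ref{alg} is projected gradient descent on the fixed function $F_{\bar\mu}$ with geometrically decaying errors. This gives a short proof that the iterates are bounded and that their limit points are stationary. Those points need not be feasible, even for a strongly convex quadratic program, so the KKT statement of \cite{kim} should be replaced by \eqref{eq:limit}. Example~\ref{ex:trap} shows that an exact KKT theorem for this scheme needs a further hypothesis on the problem or on the starting point, whichever parameter schedules are used.

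\end{document}
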